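# LWF chain graphs which arise from DAGs by marginalizing and conditioning: a short proof of Richardson's characterization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Richardson (2001) showed that, under the Lauritzen–Wermuth–Frydenberg Markov property, the independence model of a chain graph can be obtained from a DAG by marginalizing and conditioning exactly when it is the model of a recursive causal graph. He also gave a graphical criterion for this. We give a short proof of the whole characterization, without the theory of ancestral graphs.

## 1 Introduction

A directed acyclic graph (DAG) with latent and selection variables describes one way in which data might have been generated, so it is natural to ask which chain graph models arise from such a DAG. Richardson (2001, Theorem 4.8) answered this question for the Lauritzen–Wermuth–Frydenberg (LWF) Markov property. The models are those of the recursive causal graphs of Kiiveri et al. (1984), and they are recognized by two conditions on the chain graph, called (a) and (b) below. This note gives a new proof of that result, which appears here as Theorem 4.4.

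Richardson's proof is the only earlier one known to us. It shows that (a) and (b) are sufficient by following the graph through three transformations. It shows that they are necessary by two separate arguments, which rest on the between-separation theorem of Richardson (1998) and on the theory of maximal ancestral graphs (Richardson and Spirtes, 2002).

Our proof has three parts. In Section 3 we show that (a) and (b) make certain small graphs chordal, and we read off a recursive causal graph from their elimination orders. In Section 4.2 we derive both (a) and (b) from a single argument about ancestors in the DAG. In Section 4.3 we pass from a recursive causal graph to a DAG by comparing two moral graphs. We quote only Frydenberg's condition for Markov equivalence and Dirac's theorem on chordal graphs. The original proof also needs both, the second in the form of an orientation of a chordal graph.

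## 2 Definitions and notation

All graphs are finite, with no loops or multiple edges. A *chain graph* $\mathcal G$ on a vertex set $V$ has directed and undirected edges, and no partially directed cycle. Its *chain components* are the connected components left when the directed edges are deleted. They can be ordered so that every directed edge runs from an earlier component to a later one, and we fix such an order. For a component $\tau$, let $\mathrm{pa}(\tau)$ be the set of vertices with a directed edge into $\tau$. A *recursive causal graph* is a chain graph in which no endpoint of an undirected edge has a parent.

The *skeleton* $\mathcal G^\sim$ is obtained by making all edges undirected. The *moral graph* $\mathcal G^m$ is obtained from the skeleton by making every set $\mathrm{pa}(\tau)$ complete. For $T\subseteq V$, the induced subgraph on $T$ is $\mathcal G_T$. The set $\mathrm{An}_{\mathcal G}(T)$ consists of $T$ and all vertices with a path to $T$ whose edges are undirected or point towards $T$. It is a union of chain components and contains the parents of its members. We write

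$$M_{\mathcal G}(T)=\big(\mathcal G_{\mathrm{An}_{\mathcal G}(T)}\big)^m .$$

If $T\subseteq T'$, then $M_{\mathcal G}(T)$ is a subgraph of $M_{\mathcal G}(T')$.

The LWF independence model $\mathfrak I(\mathcal G)$ consists of the statements $X\perp\!\!\!\perp Y\mid Z$, for disjoint $X,Y,Z\subseteq V$, such that $Z$ meets every path from $X$ to $Y$ in $M_{\mathcal G}(X\cup Y\cup Z)$. For a DAG this is the usual d-separation model (Lauritzen, 1996). Two chain graphs are *Markov equivalent* if their models are equal.

A *minimal complex* is an induced subgraph

$$x\to b_1-\cdots-b_r\leftarrow y,\qquad r\ge 1 .$$

Suppose that $z$ is adjacent to two distinct non-adjacent vertices $x$ and $y$. Then $\langle x,z,y\rangle$ is an *unshielded collider* if $x\to z\leftarrow y$, and an *unshielded non-collider* otherwise. In the latter case $z\in\mathrm{An}_{\mathcal G}(\{x,y\})$.

By a *chordless cycle* we mean a cycle of the skeleton, on at least four vertices, in which only consecutive vertices are adjacent. It is *collider free* if it contains no configuration $\to z\leftarrow$. Let $\mathrm{CF}_{\mathcal G}$ be the set of vertices lying on collider free chordless cycles, and put $A=\mathrm{An}_{\mathcal G}(\mathrm{CF}_{\mathcal G})$. Richardson's conditions are:

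**(a)** every minimal complex of $\mathcal G$ is an unshielded collider, that is, has $r=1$;

**(b)** $(\mathcal G_A)^m=(\mathcal G_A)^\sim$.

## 3 Markov equivalence to a recursive causal graph

An undirected graph is *chordal* if it has no chordless cycle. A vertex is *simplicial* if its neighbours are pairwise adjacent. These are the two results that we quote.

**Theorem 3.1** (Frydenberg, 1990, Section 5) *Chain graphs with the same skeleton and the same minimal complexes are Markov equivalent.*

**Theorem 3.2** (Dirac, 1961) *A chordal graph which is not complete has two non-adjacent simplicial vertices.*

For a chain component $\tau$, let $H_\tau$ be the skeleton of $\mathcal G_{\tau\cup\mathrm{pa}(\tau)}$ with $\mathrm{pa}(\tau)$ made complete. Andersson et al. (1997) showed that $\mathcal G$ is Markov equivalent to a DAG on $V$ exactly when every $H_\tau$ is chordal. We do not use their theorem, but we borrow its idea and apply it to the components outside $A$.

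**Theorem 3.3** *A chain graph $\mathcal G$ satisfying (a) and (b) is Markov equivalent to a recursive causal graph.*

**Proof:** Let $\tau$ be a chain component outside $A$. In $\mathcal G$, the edges within $\tau$ are undirected, and those between $\mathrm{pa}(\tau)$ and $\tau$ point into $\tau$.

*The graph $H_\tau$ is chordal.* Suppose that it has a chordless cycle. Since $\mathrm{pa}(\tau)$ is complete in $H_\tau$, the cycle has at most two vertices in $\mathrm{pa}(\tau)$, and if it has two they are consecutive. If some edge of the cycle is absent from $\mathcal G^\sim$, it joins these two vertices. The vertices of the cycle then induce in $\mathcal G$ a minimal complex with $r\ge2$, contrary to (a). Otherwise it is a chordless cycle of $\mathcal G$. It is collider free, since a collider on it would have two non-consecutive parents in $\mathrm{pa}(\tau)$. Hence it lies in $A$, which is impossible because it meets $\tau$.

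*The construction.* Delete the vertices of $\tau$ from $H_\tau$ one at a time, always choosing one which is simplicial in the remaining graph. If that graph is complete, any choice will do. If not, it is still chordal, and one of the two vertices given by Theorem 3.2 lies outside the complete set $\mathrm{pa}(\tau)$.

Form $\mathcal R$ from $\mathcal G$ as follows. Make all edges within $A$ undirected. In each component outside $A$, direct every edge towards the endpoint which was deleted first. Leave the other edges unchanged.

List $A$ first, and then the other components in their fixed order, each in reverse order of deletion. Every undirected edge of $\mathcal R$ lies within $A$, and every directed edge points forwards to a vertex outside $A$. So $\mathcal R$ is a recursive causal graph, and it has the same skeleton as $\mathcal G$.

*The minimal complexes agree.* In both graphs every minimal complex is an unshielded collider $x\to z\leftarrow y$ with $z\notin A$. This holds in $\mathcal G$ by (a) and (b), and in $\mathcal R$ by construction. Such a collider in $\mathcal G$ is left unchanged. Conversely, take such a collider in $\mathcal R$, and let $\tau$ be the component of $z$ in $\mathcal G$. When $z$ was deleted, $x$ and $y$ were among its remaining neighbours, so they are adjacent in $H_\tau$. As they are not adjacent in $\mathcal G$, both lie in $\mathrm{pa}(\tau)$. Thus $x\to z\leftarrow y$ in $\mathcal G$ as well, and Theorem 3.1 applies. □

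## 4 Markov equivalence to a DAG under marginalizing and conditioning

### 4.1 Latent and selection variables

Let $\mathcal D$ be a DAG whose vertex set is the disjoint union of $V$, $S$ and $L$. Marginalizing over $L$ and conditioning on $S$ gives a model $\mathfrak I(\mathcal D)[^S_L$ on $V$. For disjoint $X,Y,Z\subseteq V$, it contains $X\perp\!\!\!\perp Y\mid Z$ exactly when $\mathfrak I(\mathcal D)$ contains $X\perp\!\!\!\perp Y\mid Z\cup S$.

### 4.2 Necessity of conditions (a) and (b)

The aim of this subsection is the following.

**Lemma 4.1** *If $\mathcal G$ is a chain graph and $\mathfrak I(\mathcal G)=\mathfrak I(\mathcal D)[^S_L$ for a DAG $\mathcal D$, then $\mathcal G$ satisfies (a) and (b).*

For $x,y\in V$ put

$$N_{xy}=V\cap\mathrm{An}_{\mathcal D}(\{x,y\}\cup S).$$

We need the known fact that if two vertices of a DAG can be separated by observed vertices, then they are separated by their observed ancestors; compare Acid and de Campos (1996) and Richardson and Spirtes (2002, Theorem 4.2). We prove it in the form required. Part (2) below is an orientation rule of Spirtes et al. (1995), which Richardson (2001) also uses.

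**Lemma 4.2** *Under the hypothesis of Lemma 4.1, let $x,y$ be distinct non-adjacent vertices of $\mathcal G$. Then $x\perp\!\!\!\perp y\mid N_{xy}\setminus\{x,y\}$ is in $\mathfrak I(\mathcal G)$. In particular:*

1. *$x$ and $y$ are not adjacent in $M_{\mathcal G}(N_{xy})$;*
2. *if $\langle x,z,y\rangle$ is an unshielded non-collider in $\mathcal G$, then $z\in N_{xy}$.*

**Proof:** A component which has both $x$ and $y$ as parents comes after both in the order of components, so it is disjoint from $\mathrm{An}_{\mathcal G}(\{x,y\})$. Hence $x$ and $y$ are not adjacent in $M_{\mathcal G}(\{x,y\})$. It follows that $x\perp\!\!\!\perp y\mid W$ is in $\mathfrak I(\mathcal G)$ for $W=\mathrm{An}_{\mathcal G}(\{x,y\})\setminus\{x,y\}$.

By hypothesis, $W\cup S$ meets every path from $x$ to $y$ in $M_{\mathcal D}(\{x,y\}\cup W\cup S)$. It therefore meets every such path in the subgraph

$$M_{\mathcal D}(\{x,y\}\cup S)=M_{\mathcal D}(N_{xy}\cup S).$$

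Any vertex of $W$ in this subgraph belongs to $N_{xy}\setminus\{x,y\}$. So $x\perp\!\!\!\perp y\mid (N_{xy}\setminus\{x,y\})\cup S$ is in $\mathfrak I(\mathcal D)$, and the hypothesis gives the stated independence in $\mathcal G$.

Part (1) is now immediate. In part (2) we have $z\in\mathrm{An}_{\mathcal G}(\{x,y\})$, so $x-z-y$ is a path in $M_{\mathcal G}(N_{xy})$, and this path must meet $N_{xy}\setminus\{x,y\}$. □

**Proof of Lemma 4.1:** Let $x,y$ be distinct non-adjacent vertices of $\mathcal G$, and let $B\subseteq V$. We claim:

> $(*)$ If every $z\in B$ is the middle vertex of an unshielded non-collider $\langle u,z,w\rangle$ of $\mathcal G$ with $u,w\in B\cup\{x,y\}$, then $B\subseteq N_{xy}$.

Suppose not. Order the vertices of $\mathcal D$ so that all edges point forwards, let $z$ be the last vertex of $B\setminus N_{xy}$, and take $u,w$ as in $(*)$. By Lemma 4.2(2), $z\in\mathrm{An}_{\mathcal D}(\{u,w\}\cup S)$. Since $z\notin N_{xy}$, we have $z\notin\mathrm{An}_{\mathcal D}(S)$, so $z$ is an ancestor in $\mathcal D$ of $u$, say. Now $u$ comes after $z$ and lies in $B\cup\{x,y\}$, so $u\in N_{xy}$. Its ancestor $z$ is then in $N_{xy}$ too. This contradiction proves $(*)$.

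For (a), suppose that $x\to b_1-\cdots-b_r\leftarrow y$ is a minimal complex with $r\ge2$. Each $b_i$ forms an unshielded non-collider with its two neighbours on this path, so $(*)$ gives $\{b_1,\dots,b_r\}\subseteq N_{xy}$. But then $x$ and $y$ are adjacent in $M_{\mathcal G}(N_{xy})$, contrary to Lemma 4.2(1).

For (b), let $x,y$ be any distinct non-adjacent vertices of $A$. Each vertex of a collider free chordless cycle forms an unshielded non-collider with its two neighbours on the cycle, so $(*)$ gives $\mathrm{CF}_{\mathcal G}\subseteq N_{xy}$. Thus $(\mathcal G_A)^m=M_{\mathcal G}(\mathrm{CF}_{\mathcal G})$ is a subgraph of $M_{\mathcal G}(N_{xy})$, and by Lemma 4.2(1) it does not join $x$ to $y$. Hence moralizing $\mathcal G_A$ adds no edge. □

### 4.3 A DAG for a recursive causal graph

We use the same DAG as Richardson (2001), which is a special case of a construction of Richardson and Spirtes (2002). Its independence model can be found directly from the definitions.

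**Lemma 4.3** *Let $\mathcal R$ be a recursive causal graph. Form $\mathcal D$ by replacing each undirected edge $u-v$ with $u\to s_{uv}\leftarrow v$, and let $S$ be the set of new vertices $s_{uv}$. Then $\mathcal D$ is a DAG and $\mathfrak I(\mathcal R)=\mathfrak I(\mathcal D)[^S_\emptyset$.*

**Proof:** The new vertices have no children, so $\mathcal D$ is acyclic. Let $U$ be the set of endpoints of undirected edges of $\mathcal R$. No vertex of $U$ has a parent, so every chain component of $\mathcal R$ which has a parent is a single vertex.

Take disjoint sets $X,Y,Z$ of vertices of $\mathcal R$, with union $T$, and put $C=\mathrm{An}_{\mathcal R}(T)$. A path which starts outside $U$ and never goes against a directed edge cannot enter $U$, so all its edges are directed. Therefore

$$\mathrm{An}_{\mathcal D}(T\cup S)=C\cup U\cup S .$$

Delete $S$ from $M_{\mathcal D}(T\cup S)$. The remaining edges are those joining a vertex of $C$ to a parent, those joining two parents of a vertex of $C$, and the undirected edges of $\mathcal R$. An undirected edge of $\mathcal R$ has both endpoints in $C$ or neither. So the remaining graph is the disjoint union of $M_{\mathcal R}(T)$ and a graph on $U\setminus C$. Since $T\subseteq C$, the set $Z\cup S$ separates $X$ from $Y$ in $M_{\mathcal D}(T\cup S)$ exactly when $Z$ separates them in $M_{\mathcal R}(T)$. □

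### 4.4 The characterization

**Theorem 4.4** (Richardson, 2001) *For a chain graph $\mathcal G$ under the LWF Markov property, the following are equivalent:*

(i) *$\mathcal G$ is Markov equivalent to a recursive causal graph;*

(ii) *$\mathfrak I(\mathcal G)=\mathfrak I(\mathcal D)[^S_L$ for some DAG $\mathcal D$ and sets $S$, $L$;*

(iii) *every minimal complex of $\mathcal G$ is an unshielded collider, and $(\mathcal G_A)^m=(\mathcal G_A)^\sim$ for $A=\mathrm{An}_{\mathcal G}(\mathrm{CF}_{\mathcal G})$.*

**Proof:** Lemma 4.3 gives (i) ⇒ (ii), Lemma 4.1 gives (ii) ⇒ (iii), and Theorem 3.3 gives (iii) ⇒ (i). □

## 5 Discussion

Two changes account for most of the shortening. In Section 3, making the edges within $A$ undirected is Richardson's first step. However, once the parents of $\tau$ are included in the chordal graph, the elimination order already avoids new unshielded colliders. His iterated orientation rule is then unnecessary, and there are no intermediate chain graphs to check.

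In Section 4.2, the claim $(*)$ extends the acyclicity argument that Richardson applies to chordless cycles. We combine it with Lemma 4.2(1), which is close to the rule that a vertex whose addition to the conditioning set destroys an independence is not an ancestor of the vertices involved (see Claassen and Heskes, 2011). This combination replaces both the use of between-separation for (a) and the analysis of a shortest path from a collider to a cycle for (b).

Finally, the proof of Lemma 4.1 uses less than equality of the two models. It needs only that $\mathfrak I(\mathcal D)[^S_L\subseteq\mathfrak I(\mathcal G)$, and that each non-adjacent pair of $\mathcal G$ is independent given some set in $\mathfrak I(\mathcal D)[^S_L$. Condition (ii) of Theorem 4.4 may therefore be replaced by the existence of a DAG with these two properties.

## References

Acid, S. and L. M. de Campos (1996). An algorithm for finding minimum d-separating sets in belief networks. In *Uncertainty in Artificial Intelligence: Proceedings of the 12th Conference*. Morgan Kaufmann.

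Andersson, S. A., D. Madigan, and M. D. Perlman (1997). On the Markov equivalence of chain graphs, undirected graphs, and acyclic digraphs. *Scand. J. Statist. 24*, 81–102.

Claassen, T. and T. Heskes (2011). A logical characterization of constraint-based causal discovery. In *Uncertainty in Artificial Intelligence: Proceedings of the 27th Conference*. arXiv:1202.3711.

Dirac, G. A. (1961). On rigid circuit graphs. *Abh. Math. Sem. Univ. Hamburg 25*, 71–76.

Frydenberg, M. (1990). The chain graph Markov property. *Scand. J. Statist. 17*, 333–353.

Kiiveri, H., T. Speed, and J. Carlin (1984). Recursive causal models. *J. Austral. Math. Soc. Ser. A 36*, 30–52.

Lauritzen, S. (1996). *Graphical Models*. Oxford: Clarendon Press.

Richardson, T. (1998). Chain graphs and symmetric associations. In M. Jordan (Ed.), *Learning in Graphical Models*, pp. 231–260. Kluwer.

Richardson, T. (2001). Chain graphs which are maximal ancestral graphs are recursive causal graphs. Note dated January 17, 2001.

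Richardson, T. and P. Spirtes (2002). Ancestral graph Markov models. *Ann. Statist. 30*, 962–1030.

Spirtes, P., C. Meek, and T. Richardson (1995). Causal inference in the presence of latent variables and selection bias. In *Uncertainty in Artificial Intelligence: Proceedings of the 11th Conference*. Morgan Kaufmann. arXiv:1302.4983.
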